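# How narrow can an oracle ROC confidence band be? Exact minimax areas for the sensitivity of a nearly correct classifier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conformal ROC confidence bands aim to cover the oracle sensitivity curve. We find the smallest asymptotic area that any band for this curve can have when a given classifier has logit error of size $\sigma\to0$. We assume that its scores have a fixed regular density and that the test data contain many more than $1/\sigma$ cases. Coverage $1-\alpha$ is required at a threshold drawn from the score distribution. Bands may be randomized and may use $n$ labelled observations in any way.

If the scaled error has a known law with an exponential moment and $n\sigma^3\to0$, the minimax area is an explicit function of its tail means. If we know only that the error is bounded by one and has mean square at most $\sigma^2$, then for $\alpha\le1/3$ the minimax area is $\frac43\sigma/\sqrt{\alpha}$ when $n\sigma^3\to0$ and $\frac43\sigma/\sqrt{2\alpha}$ when $n\sigma^3\to\infty$. In this class, unlimited labels therefore gain exactly a factor $\sqrt2$. The gain is attained by averaging the raw and recalibrated sensitivity curves, and no honest band gains more even when the classifier is perfect.

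*Key words and phrases:* Average coverage, calibration, conformal prediction, expected shortfall, minimax lower bound.

## 1. Introduction

A confidence band for a classifier's Receiver Operating Characteristic (ROC) curve usually describes sampling variation in the test data. Zheng, Yang and Song (2025) argue that it should also describe the distance between the classifier and the true model. They propose a conformal band for the *oracle* sensitivity, read its width as a measure of classifier quality, and suggest improving it through better proxies for the true model. In this article we ask how much room for improvement there is. For a nearly correct classifier, we give lower bounds that apply to every band and constructions that match their constants.

### 1.1 Problem setting and oracle sensitivity

A model $P$ is a law for features $z$, of any dimension, and a label $y\in\{0,1\}$, with finite log-odds $\eta^*(z)$. The trained classifier $\eta_{tr}$ is fixed and known, and we take its score to be the first coordinate of $z$. Write
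$$S=\eta_{tr}(z),\qquad T=\eta^*(z),\qquad R=T-S.$$
The error $R$ is the ideal conformity score of Zheng et al. (2025). Subjects with $y=1$ are called cases. The symbols $P_1$ and $E_1$ refer to their law, and $F_X$ is the distribution function of a score $X$ under $P_1$. Put $F=F_S$.

The data $\mathcal D$ have three independent parts: $n$ i.i.d. labelled observations from $P$, the features of $m$ i.i.d. test cases, and auxiliary random numbers. The labelled observations may be used for calibration, for training a proxy, or for anything else. Let $\hat F_X$ be the empirical distribution function of $X$ over the test cases. The empirical and oracle sensitivities are
$$\widehat{Sens}(c)=1-\hat F_S(c),\qquad Sens_0(c)=1-\hat F_T(c).$$

A *band* is any measurable family of intervals $I(c)$, $c\in\mathbb R$, computed from $\mathcal D$. Its area is the expected integral of the interval length,
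$$\mathrm{Area}_P(I)=E_P\int \mathrm{LEN}\{I(c)\}\,dc .$$
All limits are taken as $\sigma\to0$, with $n$, $m$ and the band depending on $\sigma$.

**Condition 1.** The law $F$ is fixed. It has a density $f$ that is Lipschitz on an interval, possibly unbounded, and zero outside it. Moreover, $\int e^{2|s|}f(s)\,ds<\infty$.

**Condition 2.** $m\sigma\to\infty$.

Normal and uniform scores satisfy Condition 1. Among models with score law $F$, we consider two classes:

- $\mathcal P_\nu(\sigma)$, in which $R/\sigma$ has a given law $\nu$ under $P_1$;
- $\mathcal P_2(\sigma)$, in which $E_1R^2\le\sigma^2$ and $|R|\le1$.

Let $C\sim F$ be independent of the data, so that $C$ is a random operating point of the classifier. A band is *honest* over a class $\mathcal P$ if
$$\liminf_{\sigma\to0}\ \inf_{P\in\mathcal P(\sigma)}P\{Sens_0(C)\in I(C)\}\ge1-\alpha. \tag{1.1}$$
Our object is the minimax area constant
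$$\mathcal A(\mathcal P)=\inf_{I\text{ honest}}\ \limsup_{\sigma\to0}\ \sup_{P\in\mathcal P(\sigma)}\sigma^{-1}\mathrm{Area}_P(I).$$

Zheng et al. (2025) also state coverage at a random threshold. Their proof draws it from the unobserved oracle scores, whereas (1.1) uses the law of the observed scores.

### 1.2 Conformal bands and earlier work

The conformal band has the form
$$I(c)=\big[\widehat{Sens}(c-\sigma l),\ \widehat{Sens}(c-\sigma u)\big], \tag{1.2}$$
where $\sigma l$ and $\sigma u$ are estimated quantiles of $R$. Its integrated length is exactly $\sigma(u-l)$. The proxy enters only through these two quantiles, so the class $\mathcal P_\nu$ grants everything that the calibration step tries to learn.

The construction appeared in Zheng et al. (2024) and was extended to graphs by Wu et al. (2024). Li and Engelhard (2026) use individual intervals to bound the optimal AUC. We know of no earlier minimax bound for the area of such bands.

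Several neighbouring results inform our approach. Makarov (1982) bounds the law of a sum with given marginals at a fixed threshold. Coverage averaged along a curve goes back to Wahba (1983), and Armstrong et al. (2022) obtain average coverage from moment bounds on the bias. Minimax theory around a black-box estimator is developed by Balakrishnan et al. (2023) for smooth functionals and by Zhou (2026) for regression. Those results give rates, while ours give exact constants. Barber (2020) shows that distribution-free intervals for an individual class probability cannot shrink to zero in general. We adapt her device of hiding randomness in features that never repeat.

## 2. Minimax confidence bands

### 2.1 Known law of the conformity scores

Let $Q$ be the quantile function of $\nu$. Define the tail means, or expected shortfalls,
$$U(p)=\frac1p\int_{1-p}^1Q(v)\,dv,\qquad V(q)=\frac1q\int_0^qQ(v)\,dv .$$
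For $0<a\le1/2$ put
$$w(a)=\inf\{U(p)-V(q):p,q>0,\ p+q=2a\},$$
and put $w(1)=0$. Finally, let
$$A_\nu(\alpha)=\inf\{Ew(a):Ea\le\alpha\}, \tag{2.1}$$
where $a$ ranges over random variables with finitely many values in $(0,1/2]\cup\{1\}$.

**Theorem 1.** *Assume Conditions 1 and 2, and that $\int e^{t|r|}\nu(dr)<\infty$ for some $t>0$. If $n\sigma^3\to0$, then $\mathcal A(\mathcal P_\nu)=A_\nu(\alpha)$ for every $\alpha\in(0,1)$.*

**Corollary 1.** *If, in addition, $\nu$ is symmetric and unimodal and $\alpha\le1/2$, then*
$$\mathcal A(\mathcal P_\nu)=U(\alpha)-V(\alpha).$$

Algorithm 1 in Appendix A comes arbitrarily close to this constant. It keeps the form (1.2) but draws $l$ and $u$ at random, following the randomized Markov inequality of Ramdas and Manole (2023). Tail means are known to govern sharp tail bounds under convex order; see Fresen (2022). The main content of Theorem 1 is that no band of any other form does better.

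**Remark 1.** When $m\asymp n$, the theorem covers $\sigma=n^{-\beta}$ for $1/3<\beta<1$, including the parametric rate. No restriction on $n$ is needed for bands that see only the test scores and an independent sample of ideal conformity scores. Indeed, the law of these data is the same throughout $\mathcal P_\nu(\sigma)$.

### 2.2 Recalibration and the value of labels

With more labels one can estimate the recalibrated score $E_1(T\mid S)$. The mean squared error splits into a calibration loss and a grouping loss (see Perez-Lebel et al., 2023). The next inequality gives a counterpart of this split for distribution functions.

**Proposition 1.** *Let $S$ and $T$ be square integrable, let $S$ have a density bounded by $M$, and put $X=E(T\mid S)$. Then*
$$\int(F_T-F_S)^2+\int(F_T-F_X)^2\le M\,E(T-S)^2 .$$
*Consequently,*
$$\int\Big(F_T-\frac{F_S+F_X}{2}\Big)^2\le\frac M2\,E(T-S)^2. \tag{2.2}$$

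**Example 1.** Let $S$ be uniform on $(0,1)$. If $T\mid S\sim Ber(S)$, both sides of (2.2) equal $1/12$, so the constant is sharp. Neither curve alone achieves it. If $T=1/2$, then $\int(F_T-F_S)^2=E(T-S)^2$. If $T\sim Ber(1/2)$ independently of $S$, then $\int(F_T-F_X)^2=\frac34E(T-S)^2$.

Algorithm 2 accordingly builds the band around the average of the raw and recalibrated sensitivity curves.

**Theorem 2.** *Assume Conditions 1 and 2, and let $0<\alpha\le1/3$. Then*
$$\mathcal A(\mathcal P_2)=\begin{cases}\dfrac{4}{3\sqrt{\alpha}}&\text{if } n\sigma^3\to0,\\[3mm] \dfrac{4}{3\sqrt{2\alpha}}&\text{if } n\sigma^3\to\infty.\end{cases}$$
*Algorithm 2 attains both constants.*

The second regime has no upper limit on $n$. The optimal band there uses the labels only through a histogram of the scores. Over this class, a proxy trained on all the features cannot improve its constant.

### 2.3 Responsiveness to classifier quality

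One might hope that an honest band would at least become narrower when the classifier is better than assumed. Let $P^0$ be the model with $z=(S,\zeta)$, score law $F$ and $T=S$, where $\zeta$ is uniform on $(0,1)$ and independent of $(S,y)$. Under $P^0$ the classifier is perfect and $Sens_0=\widehat{Sens}$.

**Theorem 3.** *Assume Conditions 1 and 2, and let $0<\alpha\le1/3$. For any sequence of sample sizes $n$, every band that is honest over $\mathcal P_2$ satisfies*
$$\liminf_{\sigma\to0}\sigma^{-1}\mathrm{Area}_{P^0}(I)\ge\frac{4}{3\sqrt{2\alpha}} .$$

Thus, when $n\sigma^3\to\infty$, a perfect classifier requires as much area as the worst one in the class.

**Remark 2.** The lower bounds on $\mathcal A$ remain true if both classes are restricted to linear logistic models of unrestricted dimension. For each $\sigma$, our proofs use finitely many candidate log-odds functions. Appending them to $z$ makes every candidate linear and adds no information.

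## 3. Comparison with the conformal band

For a stated level $1-\alpha$, Theorem 1 of Zheng et al. (2025) prescribes the $\alpha/4$ and $1-\alpha/4$ quantiles. Table 1 evaluates the resulting area, with exact quantiles, alongside our formulas.

| $1-\alpha$ | 80% | 90% | 95% |
|---|---|---|---|
| Conformal band, $\nu=N(0,1)$ | 3.29 | 3.92 | 4.48 |
| Minimax, $\nu=N(0,1)$, $n\sigma^3\to0$ | 2.80 | 3.51 | 4.13 |
| Minimax over $\mathcal P_2$, $n\sigma^3\to0$ | 2.98 | 4.22 | 5.96 |
| Minimax over $\mathcal P_2$, $n\sigma^3\to\infty$ | 2.11 | 2.98 | 4.22 |

Table 1: Limiting area divided by $\sigma$.

For normal errors and $n\sigma^3\to0$, the area can be reduced by 8% to 15% at these levels, and no further.

For other laws the conformal band is too narrow. Take $\alpha\le1/2$ and
$$\nu=(1-\alpha/4)\,\mathrm{Unif}[-\epsilon,\epsilon]+(\alpha/4)\,\mathrm{Unif}[-1,1].$$
The quantile band has area at most $2\epsilon\sigma$, while Corollary 1 gives $\mathcal A(\mathcal P_\nu)\ge1/8$. For $\epsilon<1/16$ it therefore fails (1.1).

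## 4. Discussion

The shifted form of the conformal band is minimax when $n\sigma^3\to0$, provided that quantiles are replaced by suitable random shifts. Under a mean square bound, labels change the answer at $n\asymp\sigma^{-3}$, and only by a factor $\sqrt2$. Larger gains in worst-case area require further assumptions.

Our results are first-order statements as $\sigma\to0$, with the error law or error bound supplied. They concern sensitivity as a function of the threshold; specificity is handled by exchanging the classes. They do not give simultaneous coverage. The optimal bands are randomized. Setting $\xi=1$ in Algorithm 2 removes the randomization and multiplies the area by $3/2$. We have not determined the constant when $n\sigma^3$ has a finite positive limit, or the constant for general $\mathcal P_\nu$ when $n\sigma^3\to\infty$.

## Appendix

## A. Algorithms

In both algorithms, $\xi$ is uniform on $(0,1)$ and independent of everything else. Neither algorithm uses knowledge of $F$.

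**Algorithm 1.** A band for $\mathcal P_\nu$ with tolerance $\epsilon>0$.

*Step I:* Draw $a$ from a law that is feasible in (2.1) and within $\epsilon$ of the infimum. If $a=1$, set $l=u=0$ and go to Step III. Otherwise choose $p,q>0$ with $p+q=2a$ and $U(p)-V(q)\le w(a)+\epsilon$. Under Corollary 1, simply take $p=q=\alpha$.

*Step II:* With $t=Q(1-p)$ and $t'=Q(q)\le t$, set
$$u=t+\xi\,[2\{U(p)-t\}+\epsilon],\qquad l=t'-\xi\,[2\{t'-V(q)\}+\epsilon].$$

*Step III:* Output (1.2).

**Algorithm 2.** A band for $\mathcal P_2$.

*Step I:* In the regime $n\sigma^3\to0$, set $\hat X=S$ and $u=\sqrt{\xi/\alpha}$, and go to Step III.

*Step II:* In the regime $n\sigma^3\to\infty$, set $u=\sqrt{\xi/(2\alpha)}$. Divide $\mathbb R$ into bins $B$ of length $h=n^{-1/3}$ with midpoints $s_B$. Let $N_{jB}$ count the labelled observations with $y=j$ and $S\in B$. For $S\in B$, let $\hat X$ be $\log(N_{1B}/N_{0B})$ clipped to $[s_B-2,s_B+2]$, or $s_B$ if either count is zero.

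*Step III:* With $D=(\hat F_S-\hat F_{\hat X})/2$, output
$$I(c)=\big[\widehat{Sens}(c+\sigma u)+D(c),\ \widehat{Sens}(c-\sigma u)+D(c)\big].$$

## B. Proofs

Condition 1 implies $M=\sup f<\infty$. The letter $K$ denotes constants that do not depend on $\sigma$ or on the model, and $\langle x\rangle$ is the fractional part of $x$. Remainder terms hold along every sequence of models in the class, and hence uniformly. Put
$$Z=\frac{(F-F_T)(C)}{\sigma f(C)} .$$
Since $f(C)$ is positive and has a fixed law, division by $\sigma f(C)$ turns $o_p(\sigma)$ into $o_p(1)$.

**Lemma 1.** *Let $X$ and $X'$ be scores constructed independently of the test data and of $C$.*

*(a) If $EE_1|X-S|=O(\sigma)$, then $(\hat F_S-\hat F_X)(C)=(F-F_X)(C)+o_p(\sigma)$.*

*(b) If $u$ is bounded and independent of the test data and of $C$, then $\widehat{Sens}(C-\sigma u)-\widehat{Sens}(C)=\sigma uf(C)+o_p(\sigma)$.*

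*(c) If $EE_1|X-X'|=o(\sigma)$, then $(F_X-F_{X'})(C)=o_p(\sigma)$.*

*Proof.* Given the score function $X$, the variance of $(\hat F_S-\hat F_X)(c)$ is at most $m^{-1}P_1(c\text{ lies between }S\text{ and }X)$. Integrating against $f$ bounds the mean squared remainder in (a) by $M\,EE_1|X-S|/m=o(\sigma^2)$. Part (b) follows from (a) with $X=S+\sigma u$, since $F$ is almost surely differentiable at $C$. Part (c) follows from $\int|F_X-F_{X'}|\le E_1|X-X'|$. □

In particular,
$$\frac{Sens_0(C)-\widehat{Sens}(C)}{\sigma f(C)}=Z+o_p(1). \tag{B.1}$$

**Lemma 2.** *Fix integers $2\le k\le N$ and $\lambda>0$. Suppose that for each small $\sigma$ there are a finitely supported prior on the class, a variable $\iota\in\{1,\dots,N\}$ determined by the model and $C$, and a law $\bar P$ for the data, such that:*

*(i) the law of $(\iota,C,\mathcal D)$ is within $o(1)$ in total variation of $\mathrm{Unif}\{1,\dots,N\}\otimes F\otimes\bar P$;*

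*(ii) $Z=d_\iota(C)+o_p(1)$ for nonrandom functions $d_i$, which may depend on $\sigma$, where for every $c$ the numbers $d_1(c),\dots,d_k(c)$ form, in some order, an arithmetic progression with step $\lambda/N$.*

*Then every honest band satisfies*
$$\liminf\sigma^{-1}\mathrm{Area}_{\bar P}(I)\ge\lambda\{(k-1)/N-\alpha\}.$$

*Proof.* Let $J=\{I(C)-\widehat{Sens}(C)\}/\{\sigma f(C)\}$, and let $J^\epsilon$ be its $\epsilon$-neighbourhood. By honesty, (B.1) and (ii), the event $d_\iota(C)\notin J^\epsilon$ has probability at most $\alpha+o(1)$. By (i), the same holds under the product law.

Under that law, condition on $(C,\mathcal D)$. If $J^\epsilon$ contains $j$ of the $k$ points, then $\mathrm{LEN}(J)+2\epsilon\ge(j-1)\lambda/N$, and the conditional probability of the event is at least $(k-j)/N$. Hence
$$E\,\mathrm{LEN}(J)+2\epsilon+\lambda\{\alpha+o(1)\}\ge(k-1)\lambda/N .$$
Finally, $E\,\mathrm{LEN}(J)\le\sigma^{-1}\mathrm{Area}_{\bar P}(I)$, and $\epsilon$ is arbitrary. □

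**Lemma 3.** *Let $0<L\le\lambda$ and suppose that $w(a)+\lambda a\ge L$ for $0<a\le1/2$. Let $k=\lfloor NL/\lambda\rfloor\ge2$. Then $\nu=N^{-1}\sum_{i=1}^N\nu_i$ for laws $\nu_i$ whose first $k$ means form an arithmetic progression with step $\lambda/N$.*

*Proof.* Translate $\nu$ to have mean zero. We first show that
$$U(p)-V(q)+\lambda(p+q)/2\ge L\qquad\text{for all }p,q\in(0,1]. \tag{B.2}$$
For $p+q\le1$ this is the hypothesis. The case $p+q=1$, with $pU(p)+(1-p)V(1-p)=0$, gives
$$U(p)\ge(1-p)(L-\lambda/2),\qquad -V(q)\ge(1-q)(L-\lambda/2).$$
These also hold at $p=1$ and $q=1$. If $p+q=1+t$ with $t>0$, they bound the left side of (B.2) below by $L+t(\lambda-L)\ge L$.

Put $x=\inf_p\{U(p)+\lambda p/2\}$ and $d_i=x-\lambda(i-\frac12)/N$ for $i\le k$. The $j$ largest of these numbers have mean $x-\lambda j/(2N)\le U(j/N)$. By (B.2), the $j$ smallest have mean at least $x-L+\lambda j/(2N)\ge V(j/N)$. Choose $d_{k+1}=\dots=d_N$ so that $\sum_i d_i=0$. If $k=N$, the two bounds already force this sum.

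Let $\mu_j$ be the law of $Q(v)$ for $v$ uniform on $((j-1)/N,j/N)$, and let $r_j$ be its mean. The sum $\Sigma_j=jU(j/N)$ of the $j$ largest $r_i$ is concave in $j$, with $\Sigma_0=0$.

Consider a sum of $j$ of the first $k$ numbers $d_i$ and $t$ of the others. It is at most $\Sigma_{j+t}$ when $t=0$, by the first bound. The same holds when $t=N-k$, by the second bound applied to the omitted terms. The sum is linear in $t$, so concavity gives the inequality for all $t$.

Thus $r$ majorizes $d$. By the Hardy–Littlewood–Pólya theorem (Marshall et al., 2011, Chapter 2), this means that $d=\Pi r$ for a doubly stochastic matrix $\Pi$. Take $\nu_i=\sum_j\Pi_{ij}\mu_j$. □

**Lemma 4.** *Let $S,T,X$ be square integrable, and let $S$ have density $f$ and distribution function $F$. Let $\omega\ge0$ be bounded and $\Lambda$-Lipschitz, with $\omega f\le1$. Write $\delta_X=\sup|F_X-F|$, and define $\delta_T$ likewise.*

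*(a) $\int\omega(F_X-F)^2\le(1+\Lambda\delta_X)E(X-S)^2$.*

*(b) If $E(T\mid X)=X$, then $2\int\omega(F_T-F)(F_T-F_X)\le(1+\Lambda\delta_T)E(T-X)^2$.*

Part (a) is a weighted one-dimensional relative of known comparisons between negative Sobolev norms and Wasserstein distance (Peyre, 2018). Part (b) is the source of the factor $\sqrt2$.

*Proof.* (a) We have $\{F_X(c)-F(c)\}^2=2\int|F(c)-v|\,dv$, where $v$ runs between $F(c)$ and $F_X(c)$. For almost every such $v$, the point $c$ lies between $s=F^{-1}(v)$ and $F_X^{-1}(v)$. Also,
$$\omega(c)|F(c)-v|\le\Big|\int_s^c\{\omega(t)+\Lambda|c-s|\}f(t)\,dt\Big|\le(1+\Lambda\delta_X)|c-s| .$$
Integrating first in $c$ gives the bound $(1+\Lambda\delta_X)\int_0^1(F_X^{-1}-F^{-1})^2$. The quantile coupling minimizes mean squared distance, which proves (a).

(b) Put $\Gamma(c)=E(c-T)_+-E(c-X)_+$. This function is bounded and Lipschitz, with $\Gamma'=F_T-F_X$ almost everywhere. By the hypothesis,
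$$\Gamma(c)=E\big[(c-T)_+-(c-X)_++(T-X)1\{X<c\}\big].$$
The bracket is nonnegative and has integral $(T-X)^2/2$ over $c$. Hence $\Gamma\ge0$ and $\int\Gamma=E(T-X)^2/2$. Integration by parts gives
$$\int(\omega\Gamma)'(F_T-F)=E(\omega\Gamma)(S)-E(\omega\Gamma)(T)\le\int\omega f\,\Gamma\le\int\Gamma .$$
The term containing $\omega'$ has absolute value at most $\Lambda\delta_T\int\Gamma$. □

**Proof of Proposition 1.** Use the identity
$$(F_T-F)^2+(F_T-F_X)^2=(F_X-F)^2+2(F_T-F)(F_T-F_X). \tag{B.3}$$
Apply Lemma 4 with $\omega=1/M$, and note that $E(X-S)^2+E(T-X)^2=E(T-S)^2$. Convexity of the square then gives (2.2). □

**Proof of Theorem 1.**

*Upper bound.* For fixed $t$, we have $F(c-\sigma t)-F_T(c)\le P_1(S+\sigma t\le c<T)$. Therefore
$$E(Z-t)_+\le\int(r-t)_+\,\nu(dr)+\frac1\sigma\int|F(c)-F(c-\sigma t)-\sigma tf(c)|\,dc .$$
The last term tends to zero by continuity of translation in $L^1$. For $t=Q(1-p)$, the first term equals $p\{U(p)-t\}$. Conditionally on $a\ne1$, Algorithm 1 thus has
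$$P(Z>u)\le\frac{E(Z-t)_+}{2\{U(p)-t\}+\epsilon}\le\frac p2+o(1).$$
Likewise, $P(Z<l)\le q/2+o(1)$.

By (B.1) and Lemma 1(b), coverage holds when $l+o_p(1)\le Z\le u+o_p(1)$. The remainders change its probability by $o(1)$, because $l$ and $u$ have bounded densities and are independent of $Z$. The miscoverage is consequently at most $Ea+o(1)\le\alpha+o(1)$. The area is $\sigma E(u-l)\le\sigma\{A_\nu(\alpha)+3\epsilon\}$.

*Construction for the lower bound.* We may assume $A_\nu(\alpha)>0$. The function $A_\nu$ is convex, is bounded above by $w$, and vanishes at 1. A supporting line $L-\lambda a$ at $\alpha$ therefore satisfies the hypotheses of Lemma 3. Fix a large $N$, and take the resulting laws $\nu_i$ with means $d_i$.

Since $n\sigma^3\to0$, we can choose integers $G$ with $G\sigma\to0$ and $n\sigma^2/G\to0$. Divide the line into $G$ intervals of equal $F$-probability, called groups. In the same way, divide each group into $N$ blocks and each block into many cells. Given $S\sim F$, let $S'$ be an independent draw from $F$ restricted to the cell containing $S$. Take so many cells that $E|S-S'|=o(\sigma)$.

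Let $\theta$ be uniform on $\{1,\dots,N\}^G$, and give block $j$ of group $g$ the type $j+\theta_g$ modulo $N$. On each cell of type $i$, let $r_\theta$ be the increasing map carrying the restriction of $F$, normalized, to $\nu_i$. Define $P_\theta$ by $z=S$ and the joint density
$$p_\theta(s,y)\propto f(s)\exp[-(1-y)\{s+\sigma r_\theta(s)\}].$$
This is integrable for small $\sigma$ by the Cauchy–Schwarz inequality. Its log-odds are $s+\sigma r_\theta(s)$, and $r_\theta(S)$ has law $\nu$ among the cases of each group. Thus $P_\theta\in\mathcal P_\nu(\sigma)$. Let $\iota$ be the type of the block containing $C$.

*Verification of (ii).* Let $f_i$ equal $f$ on the blocks of type $i$ and zero elsewhere. Put $T'=S'+\sigma r_\theta(S)$. Then $\int|F_T-F_{T'}|=o(\sigma)$. Given the type, $S'$ and $r_\theta(S)$ are independent, so
$$\frac{F(c)-F_{T'}(c)}{\sigma}=\sum_i\int r\int_0^1f_i(c-\sigma rt)\,dt\ \nu_i(dr).$$
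There are $G$ blocks of type $i$, and hence
$$\|f_i(\cdot-v)-f_i\|_1\le\min\{2,\ \|f(\cdot-v)-f\|_1+2GM|v|\}.$$
Since $G\sigma\to0$, dominated convergence yields
$$E|Z-d_\iota|\le\Big\|\frac{F-F_T}{\sigma}-\sum_id_if_i\Big\|_1\to0$$
uniformly in $\theta$.

*Verification of (i).* We use Assouad's argument. Write $d_H$ for the $L^2$ distance between square roots of densities. It bounds total variation, and its square is subadditive over products (Tsybakov, 2009, Section 2.4).

Suppose that $\theta$ and $\theta'$ differ only in coordinate $g$. The unnormalized densities have mass at least one, so normalization at most doubles $d_H$. With $\int_g$ denoting integration over group $g$ and $b_g=\int_ge^{-2s}f$,
$$d_H^2(P_\theta,P_{\theta'})\le4\int_g fe^{-s}\big(e^{-\sigma r_\theta/2}-e^{-\sigma r_{\theta'}/2}\big)^2\le K\sigma^2(b_g/G)^{1/2}.$$
Here we used the Cauchy–Schwarz inequality and $\int(e^{-\sigma r/2}-1)^4\nu(dr)=O(\sigma^4)$. Since $\sum_gb_g=\int e^{-2s}f<\infty$, the average of this bound over $g$ is at most $K\sigma^2/G$.

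The test features have law $F$ under every $\theta$. Let $v_g$ be the largest total variation distance between data laws whose parameters differ only at $g$. Then $G^{-1}\sum_gv_g\le(Kn\sigma^2/G)^{1/2}\to0$.

Given $C$ in group $g$, the variable $\iota$ is a bijective function of $\theta_g$ and is uniform. Given also $\iota$, the data law is within $v_g$ of the prior mixture $\bar P$. This proves (i).

The worst-case area is at least the area under $\bar P$. Apply Lemma 2 and let $N\to\infty$ to obtain the lower bound $L-\lambda\alpha=A_\nu(\alpha)$. □

**Proof of Corollary 1.** Centre $\nu$ at zero; an atom at the mode is allowed. Then $V=-U$, so $A_\nu(\alpha)\le2U(\alpha)$. The function $\bar Q(p)=Q(1-p)$ is convex on $(0,1/2]$ and antisymmetric about $1/2$.

Let $\ell(p)=x-\lambda p$ be the line with $\ell(\alpha)=\bar Q(\alpha)$ and $\int_0^\alpha(\bar Q-\ell)=0$. Here $\lambda=2\{U(\alpha)-\bar Q(\alpha)\}/\alpha\ge0$. The difference $\bar Q-\ell$ also vanishes at some $p_0<\alpha$. By convexity, it is nonpositive on $[p_0,\alpha]$ and nonnegative elsewhere in $(0,1/2]$.

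Hence $\ell(1/2)\le0$, and $\Psi(p)=\int_0^p(\bar Q-\ell)\ge0$ for $p\le1/2$. For $p>1/2$, antisymmetry gives $\Psi(p)=\Psi(1-p)-(2p-1)\ell(1/2)\ge0$.

It follows that $U(p)\ge x-\lambda p/2$ for all $p$, and so $w(a)\ge2x-\lambda a$ for $a\le1/2$. This also holds at $a=1$, because $\ell(1/2)\le0$. Therefore $A_\nu(\alpha)\ge2x-\lambda\alpha=2U(\alpha)$. □

**Proof of Theorem 2.**

*Lower bounds.* Let
$$\nu=(1-3\alpha)\delta_0+3\alpha\,\mathrm{Unif}[-\alpha^{-1/2},\alpha^{-1/2}],$$
where $\delta_0$ is the point mass at zero. This law has second moment one, so $\mathcal P_\nu(\sigma)\subset\mathcal P_2(\sigma)$ for small $\sigma$. It has $U(\alpha)=\frac23\alpha^{-1/2}$, and Corollary 1 gives the first lower bound. The second follows from Theorem 3, proved below.

*Upper bound when $n\sigma^3\to0$.* Fix $\epsilon>0$. Let $\tilde f$ be a Lipschitz extension of $f$ from its interval, and put $\omega=1/\max(\tilde f,\epsilon)$. This weight satisfies the hypotheses of Lemma 4. For any score with $E_1|X-S|=O(\sigma)$,
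$$\delta_X\le M\sqrt\sigma+P_1(|X-S|>\sqrt\sigma)\to0 .$$
Lemma 4(a) with $X=T$ therefore gives $E[Z^21\{f(C)\ge\epsilon\}]\le1+o(1)$. Hence
$$P(|Z|>u)=P(\xi<\alpha Z^2)\le\alpha+P\{f(C)<\epsilon\}+o(1).$$
The remainders in Lemma 1 are negligible, as in Theorem 1. Letting $\epsilon\to0$ proves honesty. The area is $2\sigma Eu=\frac43\sigma\alpha^{-1/2}$.

*Upper bound when $n\sigma^3\to\infty$.* Now $h=o(\sigma)$. For $S\in B$, put $X=X_B=E_1(T\mid S\in B)$ and $S_h=s_B$. Then $E_1(T\mid X)=X$, and
$$E_1(T-X)^2+E_1(X-S_h)^2=E_1(T-S_h)^2\le(\sigma+h/2)^2 .$$
The triangle inequality gives
$$E_1(T-X)^2+E_1(X-S)^2\le(\sigma+h)^2. \tag{B.4}$$

We next show that $EE_1|\hat X-X|=o(\sigma)$. Consider bins with $p_B=P_1(S\in B)>0$, and put
$$\pi_{jB}=P(y=j,S\in B),\qquad t_B=\log(\pi_{1B}/\pi_{0B})=-\log E_1(e^{-T}\mid S\in B).$$
Within a bin, $|T-s_B|\le3/2$. Thus $|t_B-s_B|\le2$, and Jensen's inequality and Taylor's theorem give
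$$0\le X_B-t_B\le KE_1\{(T-X_B)^2\mid S\in B\}.$$
Hence $\sum_Bp_B|X_B-t_B|=O(\sigma^2)$.

Let $e_j=|N_{jB}/(n\pi_{jB})-1|$, so that $Ee_j\le(n\pi_{jB})^{-1/2}$. On $B$ we have $|\hat X-t_B|\le8(e_0+e_1)$. This follows from the Lipschitz bound for the logarithm if both $e_j\le1/2$, and from clipping otherwise.

Moreover, $P(y=1)=1/(1+E_1e^{-T})$ is bounded away from zero, and $\pi_{0B}\ge e^{-s_B-2}\pi_{1B}$. The estimation error, averaged over bins with weights $p_B$, is therefore at most
$$\frac K{\sqrt n}\sum_Bp_B^{1/2}e^{|s_B|/2}\le\frac K{\sqrt n}\Big(\sum_Bp_Be^{2|s_B|}\Big)^{1/2}\Big(\sum_Be^{-|s_B|}\Big)^{1/2}\le\frac K{\sqrt{nh}}=o(\sigma).$$

By Lemma 1, the band covers when $|Z'|\le u+o_p(1)$, where
$$Z'=\frac{\{(F+F_X)/2-F_T\}(C)}{\sigma f(C)} .$$
Convexity, (B.3), Lemma 4 and (B.4) give $E[Z'^21\{f(C)\ge\epsilon\}]\le\frac12+o(1)$. Thus
$$P(|Z'|>u)=P(\xi<2\alpha Z'^2)\le\alpha+P\{f(C)<\epsilon\}+o(1),$$
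and honesty follows as before. The area is $2\sigma Eu=\frac43\sigma(2\alpha)^{-1/2}$. □

**Proof of Theorem 3.** We make $T$ a random rounding of $S$ to a lattice whose position cannot be learned from the labels.

*Construction.* Fix $0<b<(2/\alpha)^{1/2}$ and a large $N$. Put $k=\lfloor3\alpha N\rfloor$, $\Delta=b\sigma$ and $H=(n+m)^3$. Divide the line into $N$ blocks of equal $F$-probability. Draw $\theta$ uniformly from $\{1,\dots,N\}$, and give block $j$ the type $j+\theta$ modulo $N$. Independently, draw $\gamma_1,\dots,\gamma_H$ i.i.d. and uniformly from $\{0,1/H,\dots,(H-1)/H\}$.

The features $(S,\zeta)$ keep their law under $P^0$. On blocks of type $i>k$, set $T=S$. On a block of type $i\le k$, let $S_-$ be the point of $\Delta(\mathbb Z+i/k)$ with $S_-\le S<S_-+\Delta$. Define $\tau(S)\in[0,1)$ by
$$\mathrm{expit}(S)=\{1-\tau(S)\}\,\mathrm{expit}(S_-)+\tau(S)\,\mathrm{expit}(S_-+\Delta), \tag{B.5}$$
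and set
$$T=S_-+\Delta\,1\{\langle H\zeta+\gamma_{\lceil H\zeta\rceil}\rangle<\tau(S)\}.$$

For fixed $(\theta,\gamma)$, the fractional part in this display is uniform and independent of $S$. By (B.5), the pair $(S,y)$ has the same law as under $P^0$. In particular, the score law is $F$ and $E_1(e^{-T}\mid S)=e^{-S}$.

With $v=(S-S_-)/\Delta$, the probability of rounding up among cases is consequently
$$\rho(S)=\frac{1-e^{-\Delta v}}{1-e^{-\Delta}}=v+O(\Delta).$$
So $E_1(R^2\mid S)=\Delta^2\{v(1-v)+O(\Delta)\}$ on the $k$ rounded blocks. As $\Delta\to0$, the variable $v$ becomes uniform within each block, since $S$ has a density. Hence
$$E_1R^2/\sigma^2\to kb^2/(6N)\le\alpha b^2/2<1 .$$
The law of $(S,T)$ does not depend on $\gamma$, and $|R|\le\Delta$. All these models therefore lie in $\mathcal P_2(\sigma)$ for small $\sigma$. Let $\iota$ be the type of the block containing $C$.

*Verification of (ii).* Let $c$ be a continuity point of $f$ inside a block of type $i\le k$, and let $c_-$ be its lower lattice point. For small $\sigma$, only scores in $[c_-,c_-+\Delta)$ can be rounded across $c$. Thus
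$$(F-F_T)(c)=\int_{c_-}^cf-\int_{c_-}^{c_-+\Delta}(1-\rho)f=f(c)(c-c_--\Delta/2)+o(\sigma).$$
At an interior point of any other block, the difference is eventually zero. So (ii) holds with
$$d_i(c)=b\{\langle c/\Delta-i/k\rangle-1/2\}\quad(i\le k),\qquad d_i=0\quad(i>k).$$
The step is $b/k$, so $\lambda=bN/k$.

*Verification of (i).* Fix $\theta$. The likelihood ratio of the data against $P^0$ is a product of $n+m$ factors. Each is $\mathrm{expit}(T)/\mathrm{expit}(S)$ for a case, and $\{1-\mathrm{expit}(T)\}/\{1-\mathrm{expit}(S)\}$ otherwise. This includes the test cases, because $P(y=1)$ is unchanged.

On a rounded block, a factor has two possible values in $[e^{-\Delta},e^\Delta]$. By (B.5), their average with weights $1-\tau(S)$ and $\tau(S)$ is one. Averaging over the relevant $\gamma_j$ reproduces these weights to within $1/H$. The averaged factor is thus at least $1-1/H$ for small $\sigma$.

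Under $P^0$, all observed indices $\lceil H\zeta\rceil$ are distinct with probability at least $1-(n+m)^2/H$. On that event the average over $\gamma$ factorizes, and the mixture likelihood ratio is at least $1-(n+m)/H$. For every $\theta$, the data law is therefore within $2/(n+m)=o(1)$ of its law under $P^0$ in total variation. Given $C$, the variable $\iota$ is a bijective function of $\theta$. Hence (i) holds with $\bar P$ the data law under $P^0$.

Lemma 2 gives the lower bound $b(1-1/k-\alpha N/k)$. Letting $N\to\infty$ and then $b\uparrow(2/\alpha)^{1/2}$ yields $\frac43(2\alpha)^{-1/2}$. □
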